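\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,dsfont,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\Def}{\mathsf{D}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\cc}{\mathsf{cc}}
\newcommand{\pdt}{\mathsf{pdt}}
\newcommand{\dt}{\mathsf{dt}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{On the Simulation of Interactive Protocols\\ by Linear Sketches and Truncation}
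\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\pagenumbering{gobble}
\maketitle

\begin{abstract}
We consider two players who hold independent uniform binary vectors $X$ and $Y$ and communicate in order to learn about $Z = X \oplus Y$. We show that every protocol for this purpose, with arbitrary randomness and interaction, can be replaced by an adaptive linear sketch of $Z$. If the players reveal $a$ and $b$ bits of information about their inputs, then $O(ab/\eps^2)$ parities of $Z$ suffice, on average, to generate the entire transcript jointly with $Z$ up to total variation distance $\eps$. A protocol with $r$ messages needs only $r-1$ rounds of measurements. In particular, under the uniform distribution, the communication complexity of every XOR function is quadratically related to its parity decision tree complexity. Relations of this kind were known for one-way protocols and for deterministic protocols that never err. For unate functions, we further show that the parities can be replaced by single coordinates: adaptive truncation matches all interactive protocols, up to a polynomial overhead that does not depend on the input length.
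\end{abstract}
\tableofcontents

\newpage
\pagenumbering{arabic}

\section{Introduction} \label{sec: intro}

Suppose that Alice holds $X \in \bbF_2^n$, Bob holds $Y \in \bbF_2^n$, and they wish to answer a question about $Z = X \oplus Y$. Linear sketches give them a simple way to do so, since any parity of $Z$ is the sum of the same parity of $X$ and of $Y$. This observation underlies the coding scheme of K\"orner and Marton~\cite{KM79} and the theory of sketching over $\bbF_2$~\cite{KMSY18}. If the players interact, they can also choose each parity after seeing the previous ones. The result is an \emph{adaptive} linear sketch, also known as a parity decision tree.

Cung, Girish and Telatar~\cite{CGT26} recently compared non-adaptive linear sketches in the order of Blackwell~\cite{Bla53}, in which one observation is better than another if it can be used to simulate it. Among other things, they proved that \emph{truncation}, i.e., keeping some of the coordinates, is the best linear sketch for evaluating a unate function at a uniform input. They then asked how much overhead is needed for linear sketches to compete with unrestricted encoders, and whether this too can be shown by a simulation. We study this question when the competitor is any interactive protocol:
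\begin{quote}
\emph{Can everything that a short conversation reveals about $X \oplus Y$ be simulated from a few parities of $X \oplus Y$?}
\end{quote}
We show that it can when $X$ and $Y$ are independent and uniform. The number of parities is of the order of the product of the amounts that the two players communicate.

For the task of evaluating an \emph{XOR function} $f(X \oplus Y)$, two positive answers were known. The first concerns one-way protocols. Kannan, Mossel, Sanyal and Yaroslavtsev~\cite{KMSY18} showed that on uniform inputs, non-adaptive linear sketches match them up to constant factors. The second concerns deterministic protocols that are correct on every input. Hatami, Hosseini and Lovett~\cite{HHL18} showed that such a protocol with $c$ bits yields a parity decision tree of depth $O(c^6)$. Earlier, Montanaro and Osborne~\cite{MO09} had obtained an ordinary decision tree of depth $O(c^2)$ when $f$ is monotone. Both of these arguments use the absence of errors in an essential way.

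Statistical problems always involve errors, and to our knowledge no polynomial simulation has been given for two-party protocols that both interact and err. Simulations that tolerate errors are known when the XOR is replaced by a gadget of polynomial size~\cite{GPW17}, and for one-way communication among a number of players that grows with $n$~\cite{HLY19}. For two players and the XOR itself, Girish, Sinha, Tal and Wu~\cite{GSTW23} studied the expected output of a protocol as a function of $Z$. They bounded its first two Fourier levels, with parity decision trees as the benchmark.

Two points about the model should be kept in mind. First, all errors below are averaged over independent uniform inputs. We make no claim about worst-case inputs, or about the correlated inputs of the testing problem in~\cite{CGT26}. Second, neither player sees $Z$. An encoder that does see $Z$ can be far better than every linear sketch, as the graph connectivity example of~\cite{CGT26} shows.

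\subsection{Results} \label{sec: results}

Let $I_A$ and $I_B$ be the information that the transcript of a protocol carries about $X$ and about $Y$. These are at most the numbers of bits sent by Alice and by Bob. None of our bounds depends on $n$.

\begin{itemize}[leftmargin=2em,topsep=2pt,itemsep=2pt]
\item[(i)] \textbf{Simulating protocols by linear sketches.} In Theorem~\ref{thm: main}, we show that the transcript of any $r$-message protocol can be generated from $r-1$ rounds of parity measurements of $Z$, so that its joint law with $Z$ is correct up to total variation distance $\eps$. The number of parities is $O(I_AI_B/\eps^2)$ on average and never more than $O(I_AI_B/\eps^3)$. This is an approximate form of Blackwell dominance: one sketch replaces the protocol in every testing, estimation or search problem about $Z$.

\item[(ii)] \textbf{An average-case lifting theorem for XOR functions.} Consequently, if $f(X \oplus Y)$ has a $c$-bit protocol with error $\delta$, then $f$ has a parity decision tree of depth $O(c^2/\eps^3)$ with error $\delta + \eps$ (Corollary~\ref{cor: lifting}). If one player sends only $O(1)$ bits in total, the depth is $O(c/\eps^3)$. A constant-factor simulation of one-way protocols, as in~\cite{KMSY18}, is the special case of two messages in which the second is the one-bit answer.

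\item[(iii)] \textbf{Evaluating unate functions by adaptive truncation.} For unate $f$, we show in Theorem~\ref{thm: unate} that repeatedly reading the most influential coordinate matches both error probabilities of any protocol to within $\eps$, after $O((I_AI_B)^2/\eps^6)$ coordinates on average. Thus, at the price of adaptivity and a polynomial overhead, the optimality of truncation found in~\cite{CGT26} extends from linear sketches to all protocols.
\end{itemize}

\subsection{Technical overview} \label{sec: overview}

We measure the non-uniformity of a random vector $X$ by its entropy deficiency $\Def(X) = n - H(X)$. We call $X$ \emph{$\eta$-spread} if every linear sketch of $X$ of rank $m$ has deficiency at most $\eta m$. Our main technical result (Proposition~\ref{prop: mixing}) implies that if $X$ is $\eta$-spread and $Y$ is independent of $X$, then $X \oplus Y$ is within $O(\sqrt{\eta \Def(Y)})$ of uniform in total variation.

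The simulation (Section~\ref{sec: simulation}) keeps the input of the \emph{listener} spread. After each message, it measures a set of parities beyond which the input of the player who has just spoken is $\eta$-spread. This is a linear-algebraic version of the density restoration of G\"o\"os, Pitassi and Watson~\cite{GPW17}. On average, each of these parities uses up at least $\eta$ bits of deficiency, so Alice's messages cause at most $I_A/\eta$ measurements in total. While Bob speaks, Alice's input keeps the unmeasured part of $Z$ nearly uniform. The squared error of such a step is at most of order $\eta$ times the deficiency of Bob's input on the newly measured parities. These deficiencies sum to at most $I_B$, however many rounds there are. Taking $\eta$ of order $\eps^2/I_B$, and symmetrically for Bob, gives the product bound.

Proposition~\ref{prop: mixing} is proved in Section~\ref{sec: mixing}. We first show that adding a sufficiently spread vector reduces any deficiency by a constant factor. This step uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT25}, as well as the four-copy argument from its proof. We then obtain the right dependence on $\eta$ from the sampling method of Croot and Sisask~\cite{CS10}, applied with the random shift that Fei~\cite{Fei26} uses. The closest earlier statements are the almost-periodicity theorems of Fei and of Hosseini, Kelley and Lovett~\cite{HKL26}, which refine work of Sanders~\cite{San12}. For a sum of two vectors, their bounds are cubic in the deficiencies where ours is quadratic.

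Finally (Section~\ref{sec: unate}), a small adaptive linear sketch can correlate with $f$ only if some coordinate of $f$ is influential. When $f$ is unate, reading such a coordinate explains part of the variance of $f$, and so this can happen only a limited number of times on average.

\subsection{Open problems and future directions} \label{sec: future}

The product $I_AI_B$ is of the right order when one factor is constant, but we do not know whether it is needed in general. Replacing it by $I_A + I_B$ in Theorem~\ref{thm: main} would prove the polynomial Bogolyubov conjecture (see the end of Section~\ref{sec: simulation}). We know of no such obstacle when the goal is only to evaluate a Boolean function. Does a constant-factor overhead suffice in Corollary~\ref{cor: lifting}?

For unate functions, we lose a square in passing from parities to coordinates, whereas nothing is lost in the non-adaptive setting of~\cite{CGT26}. Is adaptive truncation within a constant factor of the best adaptive linear sketch? It would also be interesting to extend the simulation to the case where $Z$ has independent biased coordinates.

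\section{Preliminaries} \label{sec: prelims}

All random variables take finitely many values, and entropies are in bits. Appendix~\ref{app: notation} collects the notation. We identify a linear sketch with its row space: for a subspace $W \subseteq \bbF_2^n$, we write $Wx$ for the vector of inner products of $x$ with a fixed basis of $W$. We write $\TV$ for the total variation distance and $\Hel^2(P,Q) = \sum_z (\sqrt{P(z)} - \sqrt{Q(z)})^2$ for the squared Hellinger distance. Recall that $\Hel$ is a metric and obeys the data processing inequality, and that $\Hel^2$ is at most the Kullback--Leibler divergence.

\begin{definition}[Protocol, information costs]
Alice and Bob hold independent uniform $X, Y \in \bbF_2^n$. An \emph{$r$-message protocol} starts with public coins $M_0$, after which the players take turns sending $M_1, \dots, M_r$. The message $M_t$ is a function of the speaker's input and private coins and of $\Pi_{t-1} \coloneqq (M_0, \dots, M_{t-1})$. The \emph{transcript} is $\Pi = \Pi_r$, and the output is a function of $\Pi$. The \emph{information costs} are $I_A = I(X;\Pi)$ and $I_B = I(Y;\Pi)$.
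\end{definition}

We use two standard properties of protocols on independent inputs. Given $\Pi_t$, the inputs remain independent. Given $\Pi_{t-1}$, the message $M_t$ is independent of the listener's input. By the second property and the chain rule, $I_A$ is at most the expected number of bits that Alice sends, and likewise for $I_B$.

\begin{definition}[Adaptive linear sketch, adaptive truncation]
An \emph{$s$-round adaptive linear sketch} of $z \in \bbF_2^n$ is a randomized procedure that, in each of $s$ rounds, chooses a list of parities on the basis of the earlier answers and receives their values at $z$. It then produces an output. Its \emph{size} on a given run is the total number of parities measured. It is an \emph{adaptive truncation} if every parity is a single coordinate.
\end{definition}

Our proofs repeatedly condition on additional random variables. It is convenient to carry these along as side information.

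\begin{definition}[Source, deficiency, layer]
A \emph{source} is a random vector $X \in \bbF_2^n$ together with a jointly distributed, possibly constant, \emph{side information} $U$. We denote it simply by $X$. For subspaces $W \subseteq W'$, its \emph{deficiencies} are
\begin{equation*}
\Def_X(W) \coloneqq \dim W - H(WX \mid U), \qquad \Def_X(W' \mid W) \coloneqq \Def_X(W') - \Def_X(W).
\end{equation*}
We abbreviate $\Def(X) = \Def_X(\bbF_2^n)$ and $\Def(X \mid W) = \Def_X(\bbF_2^n \mid W)$. The \emph{layer} $X[W,W']$ is the source with vector $W''X$ and side information $(U, WX)$, where $W''$ is a fixed complement of $W$ in $W'$. We also set
\begin{equation*}
\Delta(X) \coloneqq \bbE_U\, \Hel^2(P_{X \mid U}, \mathrm{uniform}), \qquad \Delta_X(W' \mid W) \coloneqq \Delta(X[W,W']).
\end{equation*}
\end{definition}

Note that $\Delta(X) \leq \Def(X)$. The subspaces $K$ of $W''$ correspond to the subspaces $W + K$ between $W$ and $W'$. Under this correspondence, the deficiency of the layer at $K$ is $\Def_X(W + K \mid W)$, and a layer of $X[W,W']$ is again a layer of $X$. A different choice of $W''$ changes the vector by an invertible linear map and by a shift determined by the side information, and this affects none of our quantities.

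\begin{definition}[Spread source, core]
A source $X$ is \emph{$\eta$-spread above $W$} if
\begin{equation*}
\Def_X(W' \mid W) \leq \eta\,(\dim W' - \dim W) \quad \text{for every } W' \supseteq W.
\end{equation*}
An \emph{$\eta$-core of $X$ above $W_0$} is a subspace that maximizes $\Def_X(W) - \eta \dim W$ among all $W \supseteq W_0$. In both cases we omit the words ``above $\{0\}$''.
\end{definition}

Sources are called independent if the pairs (vector, side information) are independent. The sum $X \oplus Y$ of independent sources carries the side information of both. Given independent copies $(X_i, U_i)$ of a source $X$, let $X^{[k]}$ be the source with vector $X_1$ and side information
\begin{equation*}
(U_1, \dots, U_k,\ X_1 \oplus X_2, \dots, X_1 \oplus X_k).
\end{equation*}
Borrowing the notation of polar coding~\cite{Ari09}, we write $X^+ = X^{[2]}$ and $X^- = X_1 \oplus X_2$.

\begin{lemma}[Elementary properties; proof in Appendix~\ref{app: basic}] \label{lem: basic}
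Let $X, Y$ be independent sources, let $W \subseteq W'$, and let $\eta > 0$.
\begin{itemize}[topsep=2pt,itemsep=2pt]
\item[(a)] The quantity $\Def_X(W' \mid W)$ is non-negative and does not decrease when side information is added. Moreover,
\begin{align*}
\Def_{X \oplus Y}(W' \mid W) &\leq \Def\big(X[W,W'] \oplus Y[W,W']\big) \leq \Def_X(W' \mid W), \\
\Delta_{X \oplus Y}(W' \mid W) &\leq \Delta\big(X[W,W'] \oplus Y[W,W']\big).
\end{align*}
\item[(b)] If $K$ is an $\eta$-core of $X$ above $W$, then $X$ is $\eta$-spread above $K$, and $\eta(\dim K - \dim W) \leq \Def_X(K \mid W)$. If $\eta' < \eta$, then every $\eta$-core of $X$ is contained in every $\eta'$-core of $X$.
\item[(c)] We have $\Def(X^{[k]}) \leq k \Def(X)$ and $\Def(X^+) + \Def(X^-) = 2\Def(X)$. The sources $X^{[k]}[W, \bbF_2^n]$ and $(X[W,\bbF_2^n])^{[k]}$ are the same, up to relabelling the side information.
\end{itemize}
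\end{lemma}

Beyond textbook material, we rely only on the following two results. They are stated in terms of the entropic Ruzsa distance $d[R;S] \coloneqq H(R' \oplus S') - \frac12 H(R) - \frac12 H(S)$, where $R'$ and $S'$ are independent and have the laws of $R$ and $S$.

\begin{fact}[Polynomial Freiman--Ruzsa theorem {\cite[Theorem~1.8]{GGMT25}}] \label{fact: pfr}
For every random vector $R \in \bbF_2^n$, there is a random vector $N$, uniform on some subspace, such that $2d[R;N] \leq 11\, d[R;R]$.
\end{fact}

If $W$ is the orthogonal complement of this subspace, then $H(R' \oplus N') = n - \dim W + H(WR)$. Hence, for a source $R$ without side information, Fact~\ref{fact: pfr} provides a subspace $W$ with
\begin{equation}
\Def(R \mid W) + H(WR) \leq 11\, d[R;R]. \label{eqn: pfr}
\end{equation}

\begin{fact}[Entropic Balog--Szemer\'edi--Gowers lemma {\cite[Lemma~A.2]{GGMT25}}] \label{fact: bsg}
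Let $T_1, T_2 \in \bbF_2^n$ be jointly distributed, and let $T_3 = T_1 \oplus T_2$. Then
\begin{equation*}
\sum_t \Pr\{T_3 = t\}\, d\big[(T_1 \mid T_3 = t); (T_2 \mid T_3 = t)\big] \leq 3I(T_1;T_2) + 2H(T_3) - H(T_1) - H(T_2).
\end{equation*}
\end{fact}

\section{Simulating protocols by adaptive linear sketches} \label{sec: simulation}

We now state the main result. In this section, $Z = X \oplus Y$ is the sum of the players' inputs.

\begin{theorem}[Simulation] \label{thm: main}
There is an absolute constant $C$ with the following property. For every $r$-message protocol with information costs $I_A, I_B$ and every $\eps \in (0,1)$, there is an $(r-1)$-round adaptive linear sketch of $Z$ whose output $\tilde\Pi$ satisfies
\begin{equation*}
\TV\big(P_{Z\Pi}, P_{Z\tilde\Pi}\big) \leq \eps.
\end{equation*}
Its size is at most $C I_A I_B/\eps^2$ on average, and at most $C I_A I_B/\eps^3$ on every run.
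\end{theorem}

The constant that our proof gives is very large, and we have not tried to reduce it. By data processing, the same bound on the distance holds with $Z$ replaced by any hypothesis or parameter that is generated from $Z$.

For a function $f$ on $\bbF_2^n$, let $\cc_\delta(f)$ be the least number of bits in a protocol that outputs $f(X \oplus Y)$ with error probability at most $\delta$. Let $\pdt_\delta(f)$ be the least worst-case size of a deterministic adaptive linear sketch that outputs $f(Z)$ with error probability at most $\delta$.

\begin{corollary}[Average-case lifting] \label{cor: lifting}
For every $f$, every $\delta \geq 0$ and every $\eps \in (0,1)$,
\begin{equation*}
\cc_\delta(f) \leq 2\, \pdt_\delta(f) \qquad \text{and} \qquad \pdt_{\delta + \eps}(f) \leq C\, \cc_\delta(f)^2/\eps^3.
\end{equation*}
The same holds for search problems, in which each $z$ has a set of valid outputs.
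\end{corollary}
\begin{proof}
The players can measure a parity of $Z$ by sending one bit each. In the other direction, apply the output rule of the protocol to $\tilde\Pi$, and fix the coins of the sketch to their best value.
\end{proof}

The proof of Theorem~\ref{thm: main} has two ingredients. The first says that adding a spread source makes any other source nearly uniform, one layer at a time. It is proved in Section~\ref{sec: mixing}.

\begin{proposition}[Adding a spread source] \label{prop: mixing}
There is an absolute constant $C_0$ with the following property. Let $X, Y$ be independent sources, let $W \subseteq W'$, and suppose that $X$ is $\eta$-spread above $W$ for some $\eta > 0$. Then there is a chain of subspaces $W = V_0 \subsetneq V_1 \subsetneq \dots \subsetneq V_m = W'$ such that
\begin{equation*}
\sum_{i=1}^m \Delta_{X \oplus Y}(V_i \mid V_{i-1}) \leq C_0\, \eta\, \Def_Y(W' \mid W).
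\end{equation*}
\end{proposition}

The second ingredient lets us add up squared Hellinger errors along a random process, with no loss in the number of steps. Chain rules of this kind go back at least to Jayram~\cite{Jay09}, and we include a proof of the version that we need.

\begin{lemma}[Chain rule; proof in Appendix~\ref{app: chain}] \label{lem: chain}
Let $P$ and $Q$ be laws of a finite sequence, generated by kernels $P_i(\cdot \mid \mathrm{past})$ and $Q_i(\cdot \mid \mathrm{past})$. Suppose that $P_i \ll Q_i$ for every past of positive $P$-probability, and let $\Gamma = \sum_i \bbE_P\, \Hel^2(P_i, Q_i)$. Then $\TV(P,Q) \leq 13 \sqrt{\Gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
If $I_A = 0$, then given $\Pi$ the vector $X$ is uniform and independent of $Y$. Hence $Z$ is independent of $\Pi$, and no measurement is needed. The same holds if $I_B = 0$. Otherwise, set
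\begin{equation*}
\gamma = \frac{\eps^2}{1352\, C_0}, \qquad \eta_A = \frac{\gamma}{I_B}, \qquad \eta_B = \frac{\gamma}{I_A}.
\end{equation*}

\textbf{Choice of the parities.} For each value of $\Pi_t$, let $X^t$ and $Y^t$ be independent sources without side information that have the conditional laws of $X$ and $Y$. Then $Z^t = X^t \oplus Y^t$ has the conditional law of $Z$. We define subspaces
\begin{equation*}
\{0\} = W_1 \subseteq W_2 \subseteq \dots \subseteq W_r \subseteq W_{r+1} = \bbF_2^n
\end{equation*}
as follows. For $1 \leq t < r$, let $W_{t+1}$ be an $\eta_A$-core of $X^t$ above $W_t$ if Alice sends $M_t$, and an $\eta_B$-core of $Y^t$ above $W_t$ if Bob does. Ties are broken by a fixed rule, so $W_{t+1}$ is a function of $\Pi_t$. We claim that for every $1 \leq t \leq r$,
\begin{equation}
\begin{aligned}
&\text{$X^t$ is $\eta_A$-spread above $W_t$ if Bob sends $M_t$, and}\\
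&\text{$Y^t$ is $\eta_B$-spread above $W_t$ if Alice sends $M_t$.}
\end{aligned} \label{eqn: listener}
\end{equation}
Indeed, $M_t$ does not change the conditional law of the listener's input. For $t = 1$, this law is uniform. For $t > 1$, the listener is the sender of $M_{t-1}$, and the claim follows from the choice of $W_t$ and Lemma~\ref{lem: basic}(b).

\textbf{The information budget.} Let $a_t = \bbE\, \Def_{X^t}(W_{t+1} \mid W_t)$ and $b_t = \bbE\, \Def_{Y^t}(W_{t+1} \mid W_t)$, where the expectations are over the transcript. These are non-negative, and we claim that
\begin{equation}
\sum_{t=1}^r a_t \leq I_A \qquad \text{and} \qquad \sum_{t=1}^r b_t \leq I_B. \label{eqn: budget}
\end{equation}
To see this, let $\Phi_t = \bbE\, \Def(X^t \mid W_{t+1})$, so that $\Phi_0 = \Phi_r = 0$. We have
\begin{align*}
\Phi_t + a_t &= n - \bbE \dim W_t - H(X \mid \Pi_t, W_tX), \\
\Phi_{t-1} &= n - \bbE \dim W_t - H(X \mid \Pi_{t-1}, W_tX).
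\end{align*}
Since $W_tX$ is a function of $X$ and $\Pi_{t-1}$, it follows that
\begin{equation*}
\Phi_t + a_t - \Phi_{t-1} = I(X; M_t \mid \Pi_{t-1}, W_tX) \leq I(X; M_t \mid \Pi_{t-1}).
\end{equation*}
Summing over $t$ gives the first inequality in \eqref{eqn: budget}, and the second is symmetric. By Lemma~\ref{lem: basic}(b) and \eqref{eqn: budget},
\begin{equation}
\bbE \dim W_r \leq \sum_{t < r} \left( \frac{a_t}{\eta_A} + \frac{b_t}{\eta_B} \right) \leq \frac{2 I_A I_B}{\gamma} \eqqcolon k_0. \label{eqn: size}
\end{equation}

\textbf{The sketch.} The sketch first samples the public coins. For $t = 1, \dots, r$, it then does the following, with all subspaces computed from the transcript generated so far. At the start of step $t$, it knows $W_tZ$. It samples the next message from the conditional law of $M_t$ given $(\Pi_{t-1}, W_tZ)$ in the true protocol. (If the conditioning event has probability zero, it conditions on $\Pi_{t-1}$ alone.) If $t < r$, it then measures $\dim W_{t+1} - \dim W_t$ further parities to learn $W_{t+1}Z$. This takes $r-1$ rounds and $\dim W_r$ parities.

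\textbf{The error.} By \eqref{eqn: listener}, for each $t \leq r$ and each value of $\Pi_t$, Proposition~\ref{prop: mixing} gives a chain $W_t = V_0 \subsetneq \dots \subsetneq V_m = W_{t+1}$, with the listener's input as the spread source. We expose the pair $(\Pi, Z)$ in the following order: first $M_0$, and then, for each $t$, the message $M_t$ followed by $V_1Z, \dots, V_mZ$. We pad with constant symbols so that every chain takes $n$ steps. Since $W_{r+1} = \bbF_2^n$, the resulting sequence determines $(\Pi, Z)$. Let $P$ be its law, and let $Q$ be the law of the sequence obtained in the same way from the simulated transcript and $Z$.

Just before $M_t$ is exposed, the past is equivalent to $(\Pi_{t-1}, W_tZ)$, so $P$ and $Q$ use the same kernel. Just before $V_iZ$ is exposed, the past is equivalent to $(\Pi_t, V_{i-1}Z)$. Under $P$, the kernel is therefore the law of $V_iZ^t$ given $V_{i-1}Z^t$. Under $Q$, the messages so far depend on $Z$ only through $W_tZ$, so the kernel is uniform on the values consistent with $V_{i-1}Z$. Given $\Pi_t$, this step thus contributes $\Delta_{Z^t}(V_i \mid V_{i-1})$ to the sum $\Gamma$ of Lemma~\ref{lem: chain}. By Proposition~\ref{prop: mixing} and \eqref{eqn: budget},
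\begin{equation*}
\Gamma \leq C_0 \sum_{t=1}^r (\eta_A b_t + \eta_B a_t) \leq 2 C_0 \gamma,
\end{equation*}
and hence $\TV(P,Q) \leq 13\sqrt{2C_0\gamma} = \eps/2$.

\textbf{The size.} The bound \eqref{eqn: size} holds under $P$, and we must transfer it to $Q$. Let $k_1 = 2k_0/\eps$. We modify the sketch so that it stops and outputs a fixed transcript whenever it is about to exceed $k_1$ parities. This amounts to replacing the transcript by the fixed one on the event $\dim W_r > k_1$. By Markov's inequality, the same replacement moves $P_{Z\Pi}$ by at most $\eps/2$ in total variation. By data processing and the triangle inequality, the modified sketch has error at most $\eps$. Its size never exceeds $k_1$, and its average size is at most
\begin{equation*}
\bbE_Q \min\{\dim W_r, k_1\} \leq k_0 + k_1 \TV(P,Q) \leq 2k_0.
\end{equation*}
Since $k_0 = 2704\, C_0 I_AI_B/\eps^2$, this proves the theorem.
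\end{proof}

We close the section with three comments on the parameters. First, the count of rounds matches that of the reverse simulation. An $(r-1)$-round sketch can be carried out with $r$ messages, where the $t$-th message contains the speaker's share of rounds $t-1$ and $t$.

Second, the product is of the right order when one factor is constant. Let Bob send $Y$ and let Alice announce $f(Z)$, where $f(z) = z_1z_2 \oplus \dots \oplus z_{n-1}z_n$ and $n$ is even. Then $I_AI_B \leq n$. All Fourier coefficients of $(-1)^f$ have absolute value $2^{-n/2}$, so its mean on an affine subspace of codimension $k$ is at most $2^{k - n/2}$ in absolute value. Hence $\Omega(n)$ parities are necessary.

Third, any general improvement has consequences in additive combinatorics. Let $S \subseteq \bbF_2^n$ have density $2^{-c}$, and let each player send their input shifted by a private uniform element of $S$. Then $I_A = I_B = c$, and $Z \oplus M_1 \oplus M_2$ always lies in $S + S$. Consider a simulation with error $1/4$ and size at most $k$. For some value of its coins and answers, $Z$ is uniform on an affine subspace of codimension at most $k$, at least three quarters of which lies in a fixed translate of $S + S$. It follows that $S + S + S + S$ contains a subspace of codimension at most $k$. Theorem~\ref{thm: main} gives $k = O(c^2)$, whereas $k = O(c)$ would settle the polynomial Bogolyubov conjecture (see~\cite{HKL26}).

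\section{Adding a spread source} \label{sec: mixing}

We prove Proposition~\ref{prop: mixing} through three lemmas. The first treats the sum of two copies of one spread source. Let $\lambda(\eta)$ be the smallest number such that $\Def(X^-) \leq \lambda(\eta) \Def(X)$ for all $\eta$-spread sources $X$ in all dimensions. The function $\lambda$ is non-decreasing, and $\lambda \leq 1$ by Lemma~\ref{lem: basic}(a).

\begin{lemma}[Sum of two copies] \label{lem: self}
With $q = 131/132$, we have $\lambda(4^{-\ell}) \leq 2q^\ell$ for every integer $\ell \geq 0$.
\end{lemma}
\begin{proof}
\textbf{A special case.} We first show that if $X^+$ is $\theta$-spread, then
\begin{equation}
\Def(X^-) \leq \left( \frac{65}{66}\lambda(\theta) + \frac{2}{33}\theta \right) \Def(X). \label{eqn: special}
\end{equation}
By Lemma~\ref{lem: basic}(a), the sources $X$ and $X^-$ are then $\theta$-spread as well. As in the endgame of~\cite{GGMT25}, take four independent copies $(X_i,U_i)$, write $U = (U_1, \dots, U_4)$, and set
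\begin{equation*}
S = X_1 \oplus X_2 \oplus X_3 \oplus X_4, \qquad T_1 = X_1 \oplus X_3, \qquad T_2 = X_2 \oplus X_3, \qquad T_3 = X_1 \oplus X_2.
\end{equation*}
Let $a = n - H(T_1 \mid S, U)$ and $b = n - H(T_1 \mid T_3, S, U)$. The pair $(T_1, T_1 \oplus S)$ consists of two independent copies of $X^-$, so the chain rule gives
\begin{equation}
2\Def(X^-) = \Def\big((X^-)^-\big) + a \leq \lambda(\theta) \Def(X^-) + a. \label{eqn: a}
\end{equation}
The triple $(T_3, S, U)$ is equivalent to the pair of independent variables
\begin{equation*}
\alpha = (X_1 \oplus X_2, U_1, U_2), \qquad \beta = (X_3 \oplus X_4, U_3, U_4).
\end{equation*}
Since $(X_1, \alpha)$ and $(X_3, \beta)$ are independent copies of $X^+$,
\begin{equation}
b = \Def\big((X^+)^-\big) \leq \lambda(\theta) \Def(X^+) = \lambda(\theta)\big(2\Def(X) - \Def(X^-)\big). \label{eqn: b}
\end{equation}

We next show that $a$ is noticeably smaller than $b$. Permuting the first three copies fixes $S$ and permutes $T_1, T_2, T_3$ in every possible way. Hence the three entropies $H(T_i \mid S,U)$ are equal, and $I(T_1;T_2 \mid S,U) = b - a$. For given $\alpha$ and $\beta$, let $X^\alpha$ and $X^\beta$ be independent sources without side information that have the conditional laws of $X_1$ and $X_3$, and let $R = X^\alpha \oplus X^\beta$. Then $R$ has the conditional law of $T_1$, and the conditional law of $T_2 = T_1 \oplus T_3$ is a translate of it. Applying Fact~\ref{fact: bsg} for each value of $(S,U)$ and averaging, we obtain
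\begin{equation}
\bbE_{\alpha,\beta}\, d[R;R] \leq 3(b - a). \label{eqn: doubling}
\end{equation}

Fix $\alpha$ and $\beta$. Let $W$ be a subspace satisfying \eqref{eqn: pfr} for $R$, and let $K = K_\beta$ be a $\frac12$-core of $X^\beta$, chosen as a function of $\beta$ only. By Lemma~\ref{lem: basic}(a,b), the source $R$ is $\frac12$-spread above $K$. With $m = \dim(W + K) - \dim K$, this gives
\begin{equation*}
\Def_R(W + K \mid K) = m - H(WR \mid KR) \leq m/2.
\end{equation*}
Therefore $\Def_R(W + K \mid K) \leq m/2 \leq H(WR \mid KR) \leq H(WR)$, and so
\begin{align*}
\Def(R) &= \Def(R \mid W + K) + \Def_R(W + K \mid K) + \Def_R(K) \\
&\leq \Def(R \mid W) + H(WR) + \Def_{X^\alpha}(K) \ \leq\ 11\, d[R;R] + \Def_{X^\alpha}(K_\beta).
\end{align*}
We now average over $\alpha$ and $\beta$. The left-hand side averages to $b$. For fixed $\beta$, the last term averages to $\Def_{X^+}(K_\beta) \leq \theta \dim K_\beta$, because $\alpha$ is independent of $\beta$. Moreover, $\bbE \dim K_\beta \leq 2\Def(X^+) \leq 4\Def(X)$ by Lemma~\ref{lem: basic}(b,c). Together with \eqref{eqn: doubling}, this gives $b \leq 33(b-a) + 4\theta \Def(X)$, that is,
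\begin{equation*}
a \leq \frac{32}{33}\, b + \frac{4}{33}\, \theta \Def(X).
\end{equation*}
Substituting this and \eqref{eqn: b} into \eqref{eqn: a} yields
\begin{equation*}
2\Def(X^-) \leq \lambda(\theta)\, \frac{64 \Def(X) + \Def(X^-)}{33} + \frac{4}{33}\, \theta \Def(X),
\end{equation*}
and \eqref{eqn: special} follows since $\Def(X^-) \leq \Def(X)$.

\textbf{The general case.} Let $X$ be $\eta$-spread, let $\theta = 4\eta$, and let $W$ be a $\theta$-core of $X^+$. Then $\dim W \leq \Def(X^+)/\theta \leq \Def(X)/(2\eta)$. Split $X$ into the layers $X' = X[\{0\}, W]$ and $X'' = X[W, \bbF_2^n]$, whose deficiencies sum to $\Def(X)$. The layer $X'$ is $\eta$-spread, and $\Def(X') \leq \eta \dim W \leq \Def(X)/2$. By Lemma~\ref{lem: basic}(b,c), the source $(X'')^+$ is $\theta$-spread, so \eqref{eqn: special} applies to $X''$. By Lemma~\ref{lem: basic}(a),
\begin{align*}
\Def(X^-) &\leq \Def\big((X')^-\big) + \Def\big((X'')^-\big) \\
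&\leq \lambda(\theta) \Def(X') + \left( \frac{65}{66}\lambda(\theta) + \frac{8}{33}\eta \right) \Def(X'') \leq \left( q\lambda(4\eta) + \frac{\eta}{4} \right) \Def(X).
\end{align*}
Thus $\lambda(\eta) \leq q \lambda(4\eta) + \eta/4$. Starting from $\lambda(1) \leq 1$, we conclude that
\begin{equation*}
q^{-\ell}\lambda(4^{-\ell}) \leq 1 + \frac14\sum_{i \geq 1} (4q)^{-i} \leq 2. \qedhere
\end{equation*}
\end{proof}

We now allow the second summand $Y$ to be arbitrary. In particular, its deficiency may be far smaller than that of the spread summand. The idea is to amplify $Y$ by repeatedly passing to $Y^+$, and to use Lemma~\ref{lem: self} to bound what is lost at each step.

\begin{lemma}[Contraction by a constant factor] \label{lem: contraction}
There is an absolute constant $\eta_0 \in (0,1)$ such that $\Def(T \oplus Y) \leq \Def(Y)/4$ whenever $T$ is an $\eta_0$-spread source without side information and $Y$ is a source independent of $T$.
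\end{lemma}
\begin{proof}
We choose $\eta_0$ at the end. We first claim that for every source $Y$ independent of $T$ and every subspace $W$,
\begin{equation}
2\Def(T \oplus Y) \leq \Def(T \oplus Y^+) + \Def(Y^- \mid W) + 2\eta_0 \dim W. \label{eqn: amplify}
\end{equation}
Take two independent copies $Y_1, Y_2$, let $U$ be their combined side information, and put $O_i = T \oplus Y_i$ with the same $T$. Since $O_1 \oplus O_2 = Y_1 \oplus Y_2$, we have $H(O_1, O_2 \mid U) = 2n - \Def(Y^-) - \Def(T \oplus Y^+)$, and so
\begin{equation*}
I(O_1; O_2 \mid U) = \Def(Y^-) + \Def(T \oplus Y^+) - 2\Def(T \oplus Y).
\end{equation*}
On the other hand, $H(WO_i \mid U) \geq H(WT) \geq (1 - \eta_0)\dim W$ and $H(WO_1, WO_2 \mid U) \leq 2\dim W - \Def_{Y^-}(W)$. Hence
\begin{equation*}
I(O_1; O_2 \mid U) \geq I(WO_1; WO_2 \mid U) \geq \Def_{Y^-}(W) - 2\eta_0 \dim W,
\end{equation*}
which proves \eqref{eqn: amplify}.

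Let $Y^{(0)} = Y$ and $Y^{(j+1)} = (Y^{(j)})^+$, and let $W_{j,\ell}$ be a $4^{-\ell}$-core of $Y^{(j)}$. Fix an integer $L \geq 0$, and apply \eqref{eqn: amplify} to each $Y^{(j)}$ with $W = W_{j,L}$. Since $2^{-j}\Def(T \oplus Y^{(j)}) \leq 2^{-j}n \to 0$, we obtain
\begin{equation}
\Def(T \oplus Y) \leq \sum_{j \geq 0} 2^{-j-1} \Big( \Def\big((Y^{(j)})^- \mid W_{j,L}\big) + 2\eta_0 \dim W_{j,L} \Big). \label{eqn: series}
\end{equation}

Next we bound the dimensions of the cores. Fix $\ell$, and let
\begin{equation*}
F_j = \min_W \big( \Def(Y^{(j)} \mid W) + 4^{-\ell} \dim W \big).
\end{equation*}
This minimum is attained at $W_{j,\ell}$. By Lemma~\ref{lem: basic}(c), we have $\Def(Y^{(j+1)} \mid W) \leq 2\Def(Y^{(j)} \mid W)$ for every $W$. Taking $W = W_{j,\ell}$ gives $F_{j+1} \leq 2F_j - 4^{-\ell} \dim W_{j,\ell}$. We multiply by $2^{-j-1}$ and sum. Since $F_j \geq 0$ and $F_0 \leq \Def(Y)$, we get
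\begin{equation}
\sum_{j \geq 0} 2^{-j-1} \dim W_{j,\ell} \leq 4^\ell\, \Def(Y). \label{eqn: cores}
\end{equation}

It remains to bound the first term in \eqref{eqn: series}. By Lemma~\ref{lem: basic}(b), we have $W_{j,\ell} \subseteq W_{j,\ell+1}$, and the layer $Y^{(j)}[W_{j,\ell}, W_{j,\ell+1}]$ is $4^{-\ell}$-spread. In particular, its deficiency is at most $4^{-\ell} \dim W_{j,\ell+1}$. Lemmas~\ref{lem: basic}(a) and~\ref{lem: self} therefore give
\begin{equation*}
\Def_{(Y^{(j)})^-}(W_{j,\ell+1} \mid W_{j,\ell}) \leq 2q^\ell\, 4^{-\ell} \dim W_{j,\ell+1}.
\end{equation*}
The left-hand sides for $\ell \geq L$ sum to $\Def((Y^{(j)})^- \mid W_{j,L})$, because $\Def((Y^{(j)})^- \mid W_{j,\ell}) \leq 4^{-\ell} n \to 0$. Substituting into \eqref{eqn: series} and using \eqref{eqn: cores}, we conclude that
\begin{equation*}
\Def(T \oplus Y) \leq \Big( 8\sum_{\ell \geq L} q^\ell + 2\eta_0 4^L \Big) \Def(Y).
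\end{equation*}
Choose $L$ so that the first term in parentheses is at most $1/8$, and take $\eta_0 = 4^{-L}/16$.
\end{proof}

The third lemma turns this constant gain into a gain of order $1/k$. The shift $T$ in its proof is the one in~\cite[Definition~2.3]{Fei26}, extended to sources with side information.

\begin{lemma}[Sampling] \label{lem: sampling}
If $X^{[k]}$ is $\eta_0$-spread, then $\Delta(X \oplus Y) \leq 4\Def(Y)/k$ for every source $Y$ independent of $X$.
\end{lemma}
\begin{proof}
Both sides are averages over the side information of $Y$, so we may assume that $Y$ has none. Take independent copies $(X_i, U_i)_{i \leq k}$ of $(X,U)$, and let $\Omega$ be the side information of $X^{[k]}$. Let $X_1'$ be a conditionally independent copy of $X_1$ given $\Omega$, and set $T = X_1 \oplus X_1'$. This shift has two properties. First, $(X_1', \Omega)$ has the same law as $(X_1, \Omega)$, and $X_i \oplus T = X_1' \oplus (X_1 \oplus X_i)$. Hence $(X_i \oplus T, U_i)$ has the law of $(X,U)$ for every $i$. Second, for every subspace $W$,
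\begin{equation*}
H(WT) \geq H(WT \mid \Omega, X_1') = H(WX_1 \mid \Omega) \geq (1 - \eta_0)\dim W.
\end{equation*}
Hence $T$, viewed as a source without side information, is $\eta_0$-spread.

Let $Y$ be independent of all these variables. Since the pairs $(X_i,U_i)$ are independent,
\begin{equation*}
\sum_{i=1}^k I(X_i, U_i;\, Y \oplus T) \leq I\big((X_i,U_i)_{i \leq k};\, Y \oplus T\big) \leq I(T;\, Y \oplus T) = H(Y \oplus T) - H(Y) \leq \Def(Y).
\end{equation*}
Thus, for some $i$, the joint law of $(X_i,U_i)$ and $Y \oplus T$ is within $\Def(Y)/k$ of the product of their laws in squared Hellinger distance. Apply the map $(x,u,y) \mapsto (x \oplus y, u)$ to both laws. By the first property of $T$, the joint law becomes the law of $(X \oplus Y, U)$. The product law becomes the law of $(X \oplus Y \oplus T, U)$ with $(X,U)$, $Y$ and $T$ independent.

Now let $Y_j$ be the sum of $Y$ and $j$ independent copies of $T$, and let $\mu_j$ be the law of $(X \oplus Y_j, U)$ with $Y_j$ independent of $(X,U)$. Applying the previous paragraph to $Y_j$, and then Lemma~\ref{lem: contraction}, we get
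\begin{equation*}
\Hel^2(\mu_j, \mu_{j+1}) \leq \Def(Y_j)/k \leq 4^{-j}\Def(Y)/k.
\end{equation*}
Since $\Def(Y_j) \to 0$, the laws $\mu_j$ converge to the product of the uniform law and $P_U$. The triangle inequality now gives $\sqrt{\Delta(X \oplus Y)} \leq \sum_{j \geq 0} \Hel(\mu_j, \mu_{j+1}) \leq 2\sqrt{\Def(Y)/k}$.
\end{proof}

Lemma~\ref{lem: sampling} asks for more than the spreadness of $X$. However, its hypothesis always holds on some top layer of a spread source, and we can remove such layers one at a time.

\begin{proof}[Proof of Proposition~\ref{prop: mixing}]
We take $C_0 = 16/\eta_0$ and use induction on $s = \dim W' - \dim W$. If $s = 0$, the sum is empty, so let $s \geq 1$. If $\eta > \eta_0/2$, the one-step chain suffices, since
\begin{equation*}
\Delta_{X \oplus Y}(W' \mid W) \leq \Def_{X \oplus Y}(W' \mid W) \leq \Def_Y(W' \mid W).
\end{equation*}

Otherwise, let $k = \lfloor \eta_0/(2\eta) \rfloor \geq \eta_0/(4\eta)$. The layer $X[W,W']$ has deficiency at most $\eta s$, so $(X[W,W'])^{[k]}$ has deficiency at most $k\eta s \leq \eta_0 s/2$. By Lemma~\ref{lem: basic}(b), an $\eta_0$-core of the latter source has dimension at most $s/2$. This core therefore corresponds to a subspace $V$ with $W \subseteq V \subsetneq W'$. By Lemma~\ref{lem: basic}(b,c), the source $(X[V,W'])^{[k]}$ is $\eta_0$-spread. Lemmas~\ref{lem: basic}(a) and~\ref{lem: sampling} give
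\begin{equation*}
\Delta_{X \oplus Y}(W' \mid V) \leq \Delta\big(X[V,W'] \oplus Y[V,W']\big) \leq \frac{4}{k}\, \Def_Y(W' \mid V) \leq C_0\, \eta\, \Def_Y(W' \mid V).
\end{equation*}
Append $W'$ to the chain that the induction hypothesis provides for $W \subseteq V$. The claim follows because $\Def_Y(V \mid W) + \Def_Y(W' \mid V) = \Def_Y(W' \mid W)$.
\end{proof}

To compare with earlier work, let $X$ and $Y$ have no side information. Take $W' = \bbF_2^n$, and let $W$ be an $\eta$-core of $X$ with $\eta$ of order $\eps^2/\Def(Y)$. Proposition~\ref{prop: mixing} and Lemma~\ref{lem: chain} then show that $X \oplus Y$ is $\eps$-close in total variation to its average over translations by a subspace of codimension $O(\Def(X)\Def(Y)/\eps^2)$. For uniform laws on a set of density $2^{-c}$, this is $O_\eps(c^2)$. The bounds in \cite[Theorem~1.8]{Fei26} and \cite[Theorem~2]{HKL26} are $O_\eps(c^3)$, and \cite[Theorem~4]{HKL26} shows that order $c^2$ is necessary for such a statement.

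\section{Evaluating unate functions by adaptive truncation} \label{sec: unate}

We now ask when the parities in Theorem~\ref{thm: main} can be taken to be single coordinates. Some assumption on the task is needed. For example, the parity of all the coordinates of $Z$ has a two-bit protocol, but it is independent of any $n-1$ of them. We use the same assumption as~\cite{CGT26}.

\begin{definition}[Influence, unate function]
The \emph{influence} of coordinate $i$ on $f : \bbF_2^n \to \bbR$ is $\Inf_i(f) \coloneqq \frac12 \bbE |f(Z) - f(Z \oplus e_i)|$, where $Z$ is uniform and $e_i$ is the $i$-th standard basis vector. The function $f$ is \emph{unate} if, for each $i$, it is either non-decreasing in $z_i$ on all of $\bbF_2^n$ or non-increasing in $z_i$ on all of $\bbF_2^n$.
\end{definition}

The \emph{greedy truncation} of $f$ with threshold $\theta$ reads a coordinate of largest influence, restricts $f$ to the value that it has read, and repeats. It stops as soon as all influences of the restricted function are at most $\theta$. The next theorem shows that this one procedure competes with all protocols of a given cost.

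\begin{theorem}[Evaluating unate functions] \label{thm: unate}
Let $f : \bbF_2^n \to \{-1,1\}$ be unate, let $m > 0$, and let $\eps \in (0,1)$. For a threshold depending only on $m$ and $\eps$, the greedy truncation of $f$ reads $O(m^2/\eps^6)$ coordinates of $Z$ on average and has the following property. For every protocol with $I_AI_B \leq m$ and output $B \in \{-1,1\}$, there is a randomized decision $B'$, based only on the coordinates read, such that
\begin{equation*}
\TV\big(P_{f(Z),B},\, P_{f(Z),B'}\big) \leq \eps.
\end{equation*}
\end{theorem}

In particular, $\Pr\{f(Z) = h,\ B' \neq h\} \leq \Pr\{f(Z) = h,\ B \neq h\} + \eps$ for both values of $h$.

The proof combines Theorem~\ref{thm: main} with two known ideas. The first is the inequality of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS05}. It is remarked in~\cite{OSTWZ14} that the proof of Jain and Zhang~\cite{JZ11} extends to parity decision trees, and we spell out the version that we need. The second is the use of this inequality to analyze greedy trees for monotone functions, as done by Blanc, Lange and Tan~\cite{BLT20}.

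\begin{lemma}[Sketches need an influential coordinate] \label{lem: osss}
Suppose that all influences of $f : \bbF_2^n \to \bbR$ are at most $\theta$. If $g \in [-1,1]$ is the output of an adaptive linear sketch of $Z$ with average size $k$, then $|\Cov(f(Z), g)| \leq \theta k$.
\end{lemma}
\begin{proof}
By averaging over the coins, we may assume that the sketch is deterministic. We use induction on its worst-case size. If it measures nothing, then $g$ is constant. If its first parity is identically zero, we delete that measurement. Otherwise, the first parity involves some coordinate $i$. Its value $\sigma$ is then independent of the vector $Z_{-i}$ of the other coordinates, and given $\sigma$, the bit $Z_i$ is an affine function of $Z_{-i}$. Substituting for $Z_i$ turns the rest of the procedure into a sketch of $Z_{-i}$, with output $g_\sigma$ and average size $k_\sigma$, where $\bbE\, k_\sigma = k - 1$.

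Let $\bar f$ be the average of $f$ over coordinate $i$. By the triangle inequality, its influences are at most $\theta$. Moreover, $\bbE|f - \bar f| = \Inf_i(f) \leq \theta$. Hence
\begin{equation*}
|\Cov(f, g)| \leq \big|\bbE[(f - \bar f) g]\big| + \bbE_\sigma |\Cov(\bar f, g_\sigma)| \leq \theta + \theta(k-1). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: unate}]
Let $k = 4Cm/\eps^2$, with $C$ as in Theorem~\ref{thm: main}, and run the greedy truncation with threshold $\theta = \eps/k$. The conditional mean of $f(Z)$ given the coordinates read so far is a martingale with values in $[-1,1]$. Restrictions of $f$ are unate, so reading a coordinate changes this mean by exactly plus or minus the current influence of that coordinate. Every increment therefore exceeds $\theta$ in absolute value. The squared increments have total expectation at most $1$, so the average number of coordinates read is at most $1/\theta^2 = O(m^2/\eps^6)$. Let $\calC$ denote the subcube on which the truncation stops.

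Now consider a protocol with $I_AI_B \leq m$. Theorem~\ref{thm: main}, applied with $\eps/2$, gives an adaptive linear sketch of average size at most $k$ and an output $\tilde B \in \{-1,1\}$ such that the law of $(f(Z), \tilde B)$ is within $\eps/2$ of that of $(f(Z), B)$. Given $\calC$, the vector $Z$ is uniform on $\calC$, and the sketch acts as a sketch of the free coordinates. Its conditional average size $k_\calC$ satisfies $\bbE\, k_\calC \leq k$.

Draw $B'$ from the conditional law of $\tilde B$ given $\calC$, using fresh randomness. Then $\bbE B' = \bbE \tilde B$, and by Lemma~\ref{lem: osss},
\begin{equation*}
\big| \bbE[f(Z)\tilde B] - \bbE[f(Z) B'] \big| = \big| \bbE\, \Cov(f(Z), \tilde B \mid \calC) \big| \leq \theta\, \bbE\, k_\calC \leq \eps.
\end{equation*}
For two laws on $\{-1,1\}^2$ with the same marginals, the total variation distance is half the absolute difference of the expected products. Thus the law of $(f(Z), B')$ is within $\eps/2$ of that of $(f(Z), \tilde B)$, and the triangle inequality completes the proof.
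\end{proof}

Let $\dt_\delta(f)$ be defined like $\pdt_\delta(f)$, but for adaptive truncations. Cutting off the greedy truncation by Markov's inequality and fixing the coins of the decision, we obtain, for every unate $f$,
\begin{equation*}
\cc_\delta(f) \leq 2\, \dt_\delta(f) \qquad \text{and} \qquad \dt_{\delta + \eps}(f) = O\big(\cc_\delta(f)^4/\eps^7\big).
\end{equation*}
Thus, an average-case lower bound against reading coordinates gives one against all protocols.

Finally, adaptivity cannot be removed from either of our theorems. Kane~\cite{Kan13} constructed monotone functions that have decision trees of depth $c$, and hence protocols with $2c$ bits, but that differ on a constant fraction of inputs from every function of $k$ coordinates, for some $k = \exp(\Omega(\sqrt{c}))$. By~\cite[Theorem~2]{CGT26}, no non-adaptive linear sketch of rank $k$ does better than these truncations.

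\newpage

\newpage
\appendix

\section{Appendix: Technical proofs}

\subsection{Elementary properties of deficiency} \label{app: basic}

\begin{proof}[Proof of Lemma~\ref{lem: basic}]
Let $U$ and $U'$ be the side information of $X$ and $Y$, let $Z = X \oplus Y$, and let $W''$ be the complement of $W$ in $W'$.

(a) We have $\Def_X(W' \mid W) = \dim W'' - H(W''X \mid WX, U)$. This is non-negative, and further conditioning can only increase it. The inequalities for the deficiency of the sum follow from
\begin{align*}
H(W''Z \mid WZ, U, U') &\geq H(W''Z \mid WX, WY, U, U') \\
&\geq H(W''Z \mid WX, Y, U, U') = H(W''X \mid WX, U).
\end{align*}
The inequality for $\Delta$ follows from the convexity of $\Hel^2$, since $(WZ, U, U')$ is a function of $(WX, WY, U, U')$.

(b) The first two claims follow by comparing the maximizer $K$ with each $K' \supseteq K$ and with $W$, respectively. Now let $K$ be an $\eta$-core and let $K'$ be an $\eta'$-core, with $\eta' < \eta$. Put
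\begin{equation*}
m = \dim K - \dim(K \cap K') = \dim(K + K') - \dim K'.
\end{equation*}
Comparing $K$ with $K \cap K'$, and $K'$ with $K + K'$, gives
\begin{align*}
\eta m \leq \Def_X(K \mid K \cap K') &= m - H\big(KX \mid (K \cap K')X, U\big) \\
&\leq m - H(KX \mid K'X, U) = \Def_X(K + K' \mid K') \leq \eta' m.
\end{align*}
Hence $m = 0$, which means that $K \subseteq K'$.

(c) The tuple $(X_1, \dots, X_k)$ is equivalent to $X_1$ together with the $k-1$ sums $X_1 \oplus X_i$. By the chain rule, conditionally on $U_1, \dots, U_k$, its total deficiency $k\Def(X)$ equals the deficiency of these sums plus $\Def(X^{[k]})$. The deficiency of the sums is non-negative, and it equals $\Def(X^-)$ when $k = 2$. For the last claim, take $W' = \bbF_2^n$. Both sources have the vector $W''X_1$, and both have $U_1, \dots, U_k$ in their side information. The rest of the side information consists of $WX_1$ and all the $X_1 \oplus X_i$ for the first source, and of all the $WX_i$ and all the $W''(X_1 \oplus X_i)$ for the second. These determine each other.
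\end{proof}

\subsection{Proof of the chain rule} \label{app: chain}

\begin{proof}[Proof of Lemma~\ref{lem: chain}]
Let $\rho_i$ be the likelihood ratio $P_i/Q_i$ of the $i$-th symbol given the past. Then $\TV(P,Q) = \bbE_P [1 - \prod_i \rho_i^{-1}]_+$. Put $\zeta_i = 2(\sqrt{\rho_i} - 1)\indic\{\rho_i \leq 4\}$. Since $1 - 1/x \leq \ln x \leq 2(\sqrt{x} - 1)$ for $x > 0$, we have
\begin{equation}
\TV(P,Q) \leq \sum_i P\{\rho_i > 4\} + \bbE_P \Big[ \sum_i \zeta_i \Big]_+. \label{eqn: tv}
\end{equation}

Fix a past of positive $P$-probability, and let $h_i = \Hel^2(P_i,Q_i) = \bbE_{Q_i}(\sqrt{\rho_i} - 1)^2$. We use three pointwise bounds:
\begin{equation*}
\rho_i \indic\{\rho_i > 4\} \leq 4(\sqrt{\rho_i} - 1)^2, \qquad \rho_i \zeta_i \leq \rho_i - 1 + 5(\sqrt{\rho_i} - 1)^2, \qquad \rho_i \zeta_i^2 \leq 16(\sqrt{\rho_i} - 1)^2.
\end{equation*}
The first and third are immediate. The second is clear when $\rho_i > 4$, and otherwise it follows from the identity $2s^2(s-1) - (s^2 - 1) = (2s+1)(s-1)^2$ with $s = \sqrt{\rho_i} \leq 2$. Taking expectations under $Q_i$ and using $\bbE_{Q_i} \rho_i = 1$, we obtain
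\begin{equation*}
P_i\{\rho_i > 4\} \leq 4h_i, \qquad \bbE_{P_i} \zeta_i \leq 5h_i, \qquad \bbE_{P_i} \zeta_i^2 \leq 16 h_i.
\end{equation*}
Under $P$, the variables $\zeta_i - \bbE_{P_i}\zeta_i$ are martingale differences, so their sum has second moment at most $16\Gamma$. The right-hand side of \eqref{eqn: tv} is therefore at most $4\Gamma + 5\Gamma + 4\sqrt{\Gamma}$. This is at most $13\sqrt{\Gamma}$ when $\Gamma \leq 1$, and the claim is trivial when $\Gamma > 1$.
\end{proof}

\section{Appendix: Notation summary} \label{app: notation}

The symbol $\oplus$ denotes addition of vectors over $\bbF_2$, and $+$ denotes the sum of subspaces or sets. We write $[t]_+$ for $\max\{t,0\}$ and $\indic$ for an indicator. The letters $K, V, W$ denote subspaces of parities, and $Wx$ is the corresponding sketch of $x$. In a protocol, $X$ and $Y$ are the inputs, $Z = X \oplus Y$, $M_t$ is the $t$-th message, $\Pi_t$ is the transcript up to that message, and $I_A, I_B$ are the information costs.

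For a source $X$, the quantity $\Def_X(W)$ is the deficiency of the sketch $WX$, and $\Def_X(W' \mid W)$ is the deficiency of the layer $X[W,W']$. The abbreviations $\Def(X)$ and $\Def(X \mid W)$ refer to the whole space. The symbol $\Delta$ denotes the analogous squared Hellinger distance from the uniform law. The source $X^-$ is the sum of two independent copies of $X$. The source $X^{[k]}$ is one of $k$ independent copies given all their differences, and $X^+ = X^{[2]}$. Finally, $d[\cdot\,;\cdot]$ is the entropic Ruzsa distance, and $\eta_0$, $C_0$ and $C$ are the absolute constants of Lemma~\ref{lem: contraction}, Proposition~\ref{prop: mixing} and Theorem~\ref{thm: main}.

\end{document}
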